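# Limits of Online Learning with Regularized Knowledge Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ORKG algorithm of Lee and Powell adds to each posterior mean an adaptive multiple of the knowledge gradient (KG), regularized by a floor $\kappa_R$. Its regret bound contains a constant that can be of order $1/\kappa_R$. We determine how much of this dependence is real, and whether a better multiplier can replace the floor. Let $\Lambda=1+\ln(1/\kappa_R)$, fix $K\ge3$ arms with unit Gaussian noise, and consider worst-case Bayes regret over possibly singular Gaussian priors with bounded means and variances. Up to factors polylogarithmic in the horizon $T$, ORKG has regret $\min\{T,\sqrt T+\sqrt\Lambda\}$ for independent beliefs and $\min\{T,\sqrt{\Lambda T}\}$ for correlated beliefs. For correlated beliefs, the best adaptive multiplier has regret $\min\{T^{2/3},\Lambda^{1/4}\sqrt T\}$. Thus without a floor, no multiplier beats $T^{2/3}$. For nondegenerate independent beliefs and a fixed instance with a unique best arm, the best consistent multiplier without a floor has regret $(2(K-1)/\Delta_{\min}+o(1))\ln T$, whereas any positive floor allows the Lai–Robbins constant.

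**Keywords:** Knowledge Gradient · Online Learning · Regret Lower Bounds

## 1 Introduction

This paper studies an agent that repeatedly chooses among finitely many arms and is charged for every suboptimal choice. The agent ranks each arm by its estimated reward plus a multiple of the value of one more observation. We ask how well it can do when that multiple is chosen as well as possible.

The value of one observation is the knowledge gradient (KG). It was developed for ranking and selection with independent [4] and correlated [5] Gaussian beliefs, and carried to online learning by taking the remaining horizon as the multiplier [14]. Several weaknesses of particular KG rules are known. Online KG can choose a suboptimal arm forever [12], and with non-Gaussian rewards it can choose dominated arms [2]. Offline KG samples independent suboptimal arms in inverse proportion to their gaps [13], and has linear cumulative regret [10]. Lee and Powell [9] obtained sublinear regret by making two changes: they put a floor $\kappa_R$ under the standardized KG, and they let the multiplier depend on the data. Their ORKG algorithm has a high-probability bound $O(L^{RKG}\sqrt{KT\ln(KT)})$ for independent beliefs, where $L^{RKG}$ can be of order $1/\kappa_R$. A related regularization gives simple regret bounds for another one-step rule [16].

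However, these results concern particular multipliers. They do not say what the floor must cost, or whether a data-dependent multiplier would suffice without it.

Our contributions are three pairs of matching lower and upper bounds. The first two concern worst-case Bayes regret for fixed $K\ge3$, up to polylogarithmic factors in $T$. First, the factor $L^{RKG}$ can be replaced by an additive $\sqrt{\ln(1/\kappa_R)}$ for independent beliefs, and by a multiplicative one for correlated beliefs, but by nothing smaller. Second, we find the optimal rate over *all* multipliers for correlated beliefs. It rises from $\sqrt T$ to $T^{2/3}$ as the floor is removed. Third, for independent beliefs and a unique best arm, we find the exact optimal coefficient of $\ln T$ with and without a floor.

## 2 Problem Setting

The arms are $\mathcal X=\{1,\dots,K\}$, with unknown mean vector $\mu$. At time $t=0,1,\dots$ the agent chooses $x_t$ and observes a $N(\mu^{x_t},1)$ reward. Let $N_t^x$ count the pulls of $x$ before time $t$. The belief is $N(\bar\mu_t,\Sigma_t)$, and $\bar\sigma_t^x=\sqrt{\Sigma_t^{xx}}$. Pulling $x$ gives

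$$\bar\mu_{t+1}=\bar\mu_t+\frac{\Sigma_te_x}{\sqrt{1+\Sigma_t^{xx}}}\,\zeta_{t+1},\qquad \Sigma_{t+1}=\Sigma_t-\frac{\Sigma_te_xe_x^\top\Sigma_t}{1+\Sigma_t^{xx}},\tag{1}$$

where $\zeta_{t+1}$ is the standardized reward, which is standard normal under the belief.

The KG $\nu_t^x$ is the expected increase of $\max_y\bar\mu_t^y$ in this update. Following [9], the standardized and regularized KG are

$$\kappa_t^x=\nu_t^x/\bar\sigma_t^x,\qquad \nu_t^{R,x}=\bar\sigma_t^x\max\{\kappa_R,\kappa_t^x\},$$

with $\kappa_t^x=0$ when $\bar\sigma_t^x=0$. We allow $\kappa_R\in[0,1]$ and put $\Lambda=1+\ln(1/\kappa_R)\in[1,\infty]$.

**Definition 1.** A *multiplier policy with floor $\kappa_R$* chooses

$$x_t\in\arg\max_x\{\bar\mu_t^x+\rho_t\nu_t^{R,x}\},\tag{2}$$

where $\rho_t\in[0,\infty]$, and $\rho_t=\infty$ means maximizing $\nu_t^{R,x}$. The multiplier and the tie-breaking may depend on the prior, the whole history and independent randomness. Unless stated otherwise, they may also depend on $T$.

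Offline KG and online KG have $\kappa_R=0$, with $\rho_t=\infty$ and $\rho_t=T-t$ respectively. ORKG has a parameter $\delta\in(0,1)$ and uses

$$\rho_t=\frac{\sqrt{\beta_t}}{\max\{\kappa_R,\min_x\kappa_t^x\}},\qquad \beta_t=2\ln\frac{2K}{\delta\pi_t},\qquad \pi_t=\frac{6}{\pi^2(t+1)^2}.\tag{3}$$

Lee and Powell state this rule for independent beliefs and $\kappa_R>0$. We apply it unchanged in general, reading $1/0$ as $\infty$.

The regret is $R_T(\mu)=\mathbb E_\mu\sum_{t<T}(\max_x\mu^x-\mu^{x_t})$. The Bayes regret $BR_T$ is its average over the agent's prior. Let $\mathcal P$ be the set of Gaussian priors, possibly singular, with $|\bar\mu_0^x|\le1$ and $\Sigma_0^{xx}\le1$ for all $x$. Let $\mathcal P^{\rm ind}$ be the subset with diagonal $\Sigma_0$.

Unless stated otherwise, $c,C,T_0$ are positive absolute constants. We write $a=\tilde\Theta(r)$ if

$$c\,r/\sqrt{\ln T}\ \le\ a\ \le\ CK^3\ln^3(2KT/\delta)\,r\qquad\text{for all }T\ge T_0.$$

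The hidden factors do not depend on $\kappa_R$.

## 3 Online Learning with Arbitrary KG Multipliers

We begin with the multiplier (3).

**Theorem 1.** *For $K\ge3$ and $\kappa_R\in[0,1]$, ORKG satisfies*

$$\sup_{\mathcal P^{\rm ind}}BR_T=\tilde\Theta\big(\min\{T,\sqrt T+\sqrt\Lambda\}\big),\qquad \sup_{\mathcal P}BR_T=\tilde\Theta\big(\min\{T,\sqrt{\Lambda T}\}\big).$$

The second rate can be improved by switching exploration off for part of the time. Algorithm 1 does so without knowing $T$.

> **Algorithm 1: ORKG with greedy phases**
>
> For each epoch $j=0,1,2,\dots$ of length $2^j$:
> 1. Set $m_j=\lceil 2^j/\min\{\sqrt\Lambda,2^{j/3}\}\rceil$.
> 2. Use (3) with $\delta=1/2$ for the first $m_j$ steps.
> 3. Use $\rho_t=0$ for the remaining steps.

**Theorem 2.** *For $K\ge3$ and $\kappa_R\in[0,1]$,*

$$\sup_{\mathcal P}\ \inf BR_T=\tilde\Theta\big(\min\{T^{2/3},\Lambda^{1/4}\sqrt T\}\big),$$

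*where the infimum is over all multiplier policies with floor $\kappa_R$. Algorithm 1 attains the upper bound for all priors in $\mathcal P$ and all horizons. If $\Lambda\ge16\ln(15T)$, the lower bound holds with no logarithmic loss. In particular, it is $cT^{2/3}$ when $\kappa_R=0$.*

For independent beliefs, we can compute the asymptotic value of the floor exactly. Let $b_t$ be a *leader*, meaning an arm with the largest posterior mean. Put $d_t^y=\bar\mu_t^{b_t}-\bar\mu_t^y$ and $\ell_t=\ln(t+1)+\ln^{2/3}(t+1)$.

> **Algorithm 2: KG without a floor**
>
> For $t=0,1,2,\dots$:
> 1. Call an arm $y\ne b_t$ *open* if $d_t^y\le\sqrt{2\ell_t}\,\bar\sigma_t^y$.
> 2. Use (2) with $\kappa_R=0$, taking $\rho_t=\infty$ if some arm is open and $\rho_t=0$ otherwise.

Call a policy *consistent* if it does not depend on $T$ and $R_T(\mu)=o(T^a)$ for every $a>0$ and every $\mu$ with a unique best arm.

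**Theorem 3.** *Fix a prior in $\mathcal P^{\rm ind}$ with positive variances. Let $\mu$ have a unique best arm, gaps $\Delta_x=\max_y\mu^y-\mu^x$, and smallest positive gap $\Delta_{\min}$.*

*(a) Every consistent multiplier policy with $\kappa_R=0$ has $\liminf_T R_T(\mu)/\ln T\ge 2(K-1)/\Delta_{\min}$.*

*(b) Algorithm 2 is consistent and has $\lim_T R_T(\mu)/\ln T=2(K-1)/\Delta_{\min}$.*

*(c) For any $\kappa_R>0$, the multiplier $\rho_t=\sqrt{2\ell_t}/\kappa_R$ has $\lim_T R_T(\mu)/\ln T=\sum_{x:\Delta_x>0}2/\Delta_x$, the Lai–Robbins constant.*

The lower bounds in Theorems 2 and 3 have a common cause. KG values have Gaussian tails, so their ratios quickly overwhelm the ratios of the costs of pulling the arms. The multiplier then decides whether to explore, but has little influence on which arm is explored. The upper bounds use Tanaka's formula to limit how long two posterior means can stay within a few updates of each other. Part (c) is the standard UCB argument [8, Chapter 8], included for comparison. Section 4 states the main lemmas, and the appendix contains all proofs.

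## 4 Theoretical Analysis

### 4.1 An Arm That No Multiplier Can Select

**Definition 2.** In the *probe model*, $\theta\sim N(0,1/n_0)$ with $4\le n_0\le T$. There is a *cheap* arm with mean $\theta$, a *probe* arm with mean $2\theta-1$, and $K-2$ *safe* arms with known mean $0$.

This prior lies in $\mathcal P$. For small $\theta$, the probe gives four times the information of the cheap arm, at a far higher cost. Let $\bar\theta_t$ and $n_t$ be the posterior mean and precision of $\theta$, and put $Y_t=n_t\bar\theta_t$.

**Lemma 1.** *Suppose $\Lambda\ge16\ln(15T)$ and $t<T$. If $2\sqrt{\ln(15T)}\le-Y_t\le\sqrt\Lambda$, then the cheap arm does not maximize (2) for any $\rho_t\in[0,\infty]$.*

Inside this band the agent must either pay for the probe or stop learning. The statistic $Y_t$ follows a random walk, which can return to the band many times.

**Lemma 2.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $M$ be an integer, $6\le Z\le\sqrt M$ and $0\le\theta\le2/\sqrt M$. Let $W$ be a random walk from $0$ with $N(\theta,1)$ steps. Let $J$ count the multiples $k$ of $4$ in $[0,M-4]$ for which $W_k,\dots,W_{k+3}\in[-Z,-Z/2]$. Then $\mathbb P(J\ge c_0Z\sqrt M)\ge c_0$.*

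Collecting $M$ units of information therefore costs about $Z\sqrt M$, while stopping earlier costs about $T/\sqrt M$. Balancing the two gives Theorem 2.

KG's preference for the sharper measurement reflects the known non-concavity of the value of information [3]. The exponent $2/3$ is familiar from partial monitoring [1], where information must be bought. Here cheap information is available, and the decision rule prevents its use.

### 4.2 Time Spent Near Ties

Let $G_t=\mathbb E_t[\max_x\mu^x]-\max_x\bar\mu_t^x$, where $\mathbb E_t$ is posterior expectation. Then

$$BR_T=\mathbb E\sum_{t<T}\big(G_t+d_t^{x_t}\big).\tag{4}$$

**Definition 3.** Let

$$s_t^{x,y}=\frac{|\Sigma_t^{xy}-\Sigma_t^{xb_t}|}{\sqrt{1+\Sigma_t^{xx}}},\qquad S_t^y=\max_xs_t^{x,y}.$$

Thus $s_t^{x,y}$ is the standard deviation of the change in $\bar\mu^{b_t}-\bar\mu^y$ when $x$ is pulled. The *closeness* of step $t$ is

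$$q_t=\max_y\ \frac{s_t^{x_t,y}}{S_t^y}\cdot\frac1{1+d_t^y/s_t^{x_t,y}},$$

where terms with $s_t^{x_t,y}=0$ count as zero.

Closeness is large when some arm is about one update away from the leader and the chosen arm is informative about that pair. No policy can keep it large for long.

**Lemma 3.** *For any prior in $\mathcal P$, any policy and any fixed window of $m$ consecutive steps, $\mathbb E\sum_tq_t\le CK^2\sqrt m\,\ln^2(2m)$.*

The next lemma relates closeness to KG values.

**Lemma 4.** *Suppose $\nu_t^{x_t}>0$ and put $\gamma=\nu_t^{x_t}/\max_x\nu_t^x$. There is $z\ge0$ such that:*

*(i) $\gamma\le K(1+z)q_t$ and $\kappa_t^{x_t}\le Ke^{-z^2/2}$;*

*(ii) for any $m\ge1$ with $\gamma\ge1/m$ and $e^{3z^2/8}\ge6Km^2$, we have $G_t\le K(6q_t+m^{-1/2})$.*

Together these control both terms of (4). Only the second bound depends on the floor.

**Lemma 5.** *Let the prior lie in $\mathcal P$, and let the policy use (3) throughout a fixed window of $m$ consecutive steps in $[0,T)$. With $A=CK^3\ln^3(2KT/\delta)$ and sums taken over the window,*

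$$\mathbb E\sum_tG_t\le A\sqrt m,\qquad \mathbb E\sum_td_t^{x_t}\le A\min\{m,\sqrt{\Lambda m}\}.$$

*For priors in $\mathcal P^{\rm ind}$, the second expectation is also at most $A(\sqrt m+\sqrt\Lambda)$.*

## 5 Discussion

Table 1 collects the results.

**Table 1.** The first three rows give worst-case Bayes regret up to $\tilde\Theta$. The last row is exact.

| Multiplier and belief | Floor $\kappa_R>0$ | No floor |
|---|---|---|
| ORKG, independent | $\min\{T,\sqrt T+\sqrt\Lambda\}$ | $T$ |
| ORKG, correlated | $\min\{T,\sqrt{\Lambda T}\}$ | $T$ |
| Best, correlated | $\min\{T^{2/3},\Lambda^{1/4}\sqrt T\}$ | $T^{2/3}$ |
| Best consistent, independent: $\lim R_T/\ln T$ | $\sum_{\Delta_x>0}2/\Delta_x$ | $2(K-1)/\Delta_{\min}$ |

Lee and Powell suggest that their regularization may be too simple to match other bandit algorithms. Theorem 3 shows that it suffices for asymptotic optimality with independent arms. Without it, every suboptimal arm costs as much as the hardest one, a loss that can approach a factor of $K-1$.

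The floor also tolerates very small values. With correlated beliefs and $\kappa_R=\exp(-T^\alpha)$, $0\le\alpha\le2/3$, the regret exponent is $1/2+\alpha/2$ for ORKG and $1/2+\alpha/4$ for the best multiplier.

The priors in the lower bounds of Theorems 1 and 2 are singular and may depend on $T$. The separation persists for a single prior. With $n_0=4$ and no floor, appendix A.4 shows that every multiplier policy has $\sup_{0<\theta\le1/3}R_T\ge cT^{2/3}$ and $BR_T\ge cT^{1/3}$ for $T\ge T_0$.

We have not optimized the powers of $K$ and $\ln T$. For a constant floor, Theorem 1 therefore does not sharpen the bound of [9]. For plain UCB, the factor $\sqrt{\ln T}$ in the worst-case regret is known to be necessary [6].

## 6 Conclusion

We determined, up to polylogarithmic factors for fixed $K$, how the worst-case Bayes regret of ORKG depends on its floor, and how far any multiplier can improve it under correlated beliefs. An adaptive multiplier cannot replace the floor. Removing the floor raises the best worst-case rate to $T^{2/3}$ for correlated beliefs, and raises the best logarithmic coefficient to $2(K-1)/\Delta_{\min}$ for independent ones.

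## A Proofs

### A.1 Elementary Facts

Let $\zeta$ be standard normal with density $\phi$. For $z,s,d\ge0$ define

$$f(z)=\mathbb E(\zeta-z)_+=\int_0^\infty u\,\phi(z+u)\,du,\qquad g(s,d)=\mathbb E(s\zeta-d)_+=sf(d/s),$$

with $g(0,d)=0$. The integral shows that $e^{z^2/2}f(z)$ is decreasing. Hence, for $0\le z\le z'$,

$$f(z')\le e^{-(z'^2-z^2)/2}f(z),\qquad \tfrac1{14}e^{-z^2}\le\tfrac12\phi(z+1)\le f(z)\le\tfrac12e^{-z^2/2}.\tag{5}$$

The function $g$ is strictly increasing in $s$ and nonincreasing in $d$, and $g(s,d)/s$ is nondecreasing in $s$. Also $g(s,d)\le s^2/(4d)$, because $(u-d)_+\le u^2/(4d)$.

Let $v_t^y\le4$ be the posterior variance of $\mu^y-\mu^{b_t}$. A maximum of nonnegative terms lies between each term and their sum, so

$$\max_yg(s_t^{x,y},d_t^y)\le\nu_t^x\le\sum_yg(s_t^{x,y},d_t^y),\qquad G_t\le\sum_yg\big(\sqrt{v_t^y},d_t^y\big).\tag{6}$$

Cauchy–Schwarz gives $s_t^{x,y}\le2\bar\sigma_t^x\le2$. One of $x\in\{y,b_t\}$ has $|\Sigma_t^{xy}-\Sigma_t^{xb_t}|\ge v_t^y/2$, so $S_t^y\ge v_t^y/3$. By (1), $(\bar\sigma_t^x)^2\le1/(1+N_t^x)$.

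For independent beliefs and $\bar\sigma_t^x>0$, write $n_t^x=(\bar\sigma_t^x)^{-2}\ge1$. Then

$$\nu_t^x=\tilde\sigma_t^xf(z_t^x),\qquad \tilde\sigma_t^x=\frac1{\sqrt{n_t^x(n_t^x+1)}},\qquad z_t^x=\frac{|\bar\mu_t^x-\max_{y\ne x}\bar\mu_t^y|}{\tilde\sigma_t^x}.\tag{7}$$

Finally we need a discrete form of Tanaka's formula. Suppose $D_{t+1}-D_t$ is conditionally $N(h_t,s_t^2)$ given the past, and $\tau\le T$ is a stopping time. The identity $\mathbb E|u+s\zeta|=|u|+2g(s,|u|)$, telescoping and the triangle inequality give, for each $a\in\mathbb R$,

$$2\,\mathbb E\sum_{\tau\le t<T}g(s_t,|D_t+h_t-a|)\le\mathbb E\Big[|D_T-D_\tau|+\sum_{\tau\le t<T}|h_t|\Big].\tag{8}$$

### A.2 Proof of Lemma 1

Write $n=n_t\in[4,5T]$, $y=-Y_t$ and $a=y/n$. The safe, cheap and probe arms have posterior means $0$, $-a$ and $-1-2a$.

Since $\max\{0,u,2u-1\}=u_++(u-1)_+$, a pull that changes $\bar\theta$ with standard deviation $s$ has KG equal to $g(s,a)+g(s,1+a)$. For the cheap arm, $s=1/\sqrt{n(n+1)}\le1/n$. For the probe, $s=2/\sqrt{n(n+4)}\ge\sqrt2/n$. Therefore

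$$\nu^{\rm cheap}\le\frac2nf(y),\qquad \nu^{\rm probe}\ge\frac{\sqrt2}nf(y/\sqrt2).$$

By (5),

$$\frac{\nu^{\rm probe}}{\nu^{\rm cheap}}\ge \frac{e^{y^2/4}}{\sqrt2}\ge\frac{15T}{\sqrt2}>2n.$$

If $\kappa_R>0$, then (5) and $y^2\le\Lambda$ also give

$$\frac{\nu^{\rm probe}}{\kappa_R\bar\sigma^{\rm cheap}}\ge\frac{\sqrt2\,e^{\Lambda-1-y^2/2}}{14\sqrt n}\ge\frac{(15T)^8}{27\sqrt{5T}}>2n.$$

Thus $\nu^{R,\rm probe}>2n\,\nu^{R,\rm cheap}$, which settles $\rho_t=\infty$.

For finite $\rho_t$, a safe arm has index $0$. The cheap arm can therefore maximize (2) only if $\rho_t\nu^{R,\rm cheap}\ge a$. But then the probe's index exceeds that of the cheap arm by at least $(2n-1)a-(1+a)\ge y-1>0$. ∎

### A.3 Proof of Lemma 2

Let $I=[-Z,-Z/2]$. For $k\in[M/2,M]$, every point of $I$ is within $3\sqrt M$ of $k\theta$. So the density of $W_k$ on $I$ is at least $c/\sqrt M$.

The middle third of $I$ has length $Z/6\ge1$. From there, the next three positions stay in $I$ if each step has size at most $1/3$. This has probability at least $c$, since $0\le\theta\le1/3$. There are at least $M/16$ multiples of $4$ in $[M/2,M-4]$, so $\mathbb EJ\ge cZ\sqrt M$.

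Let $V=\#\{1\le k\le M:W_k\in I\}\ge J$. For $j<k$ we have $\mathbb P(W_k\in I\mid W_j)\le Z/\sqrt{k-j}$. Hence

$$\mathbb EJ^2\le\mathbb EV^2\le2Z\sqrt M\,(1+4Z\sqrt M)\le10Z^2M.$$

The Paley–Zygmund inequality $\mathbb P(J\ge\frac12\mathbb EJ)\ge(\mathbb EJ)^2/(4\mathbb EJ^2)$ completes the proof. ∎

### A.4 Lower Bounds in Theorems 1 and 2

Take $T\ge T_0$ large. Given $\theta$, generate the rewards of the probe model from one random walk $W$ with $N(\theta,1)$ steps, read from position $k_0=0$. At position $k$:

- a cheap pull returns $W_{k+1}-W_k$ and advances the position by $1$;
- a probe pull returns $(W_{k+4}-W_k)/2-1$ and advances it by $4$;
- a safe pull returns independent noise and does not move it.

These rewards have the correct laws, and $n_t=n_0+k_t$ and $Y_t=W_{k_t}$.

For the next two arguments, assume $\Lambda\ge16\ln(15T)$ and $4\sqrt{\ln(15T)}\le Z\le\sqrt\Lambda$. If $k_T\ge M$, the position visits each block counted by $J$ and moves on from the visited point. By Lemma 1, that move is a probe pull. When $0\le\theta\le1/3$, each probe pull costs at least $1/2$. Thus, on every path,

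$$k_T\ge M\quad\Longrightarrow\quad\text{regret}\ge J/2.\tag{9}$$

**Any multiplier.** Take $Z=\min\{\sqrt\Lambda,T^{1/3}\}$ and $n_0=M=\lceil T/Z\rceil$, so that $Z^2\le M\le T/2$. With constant prior probability, $\theta\sqrt M\in[1,2]$. Fix such a $\theta$.

If $k_T<M$, at least $T/2$ pulls are safe, and the regret is at least $T/(2\sqrt M)\ge\sqrt{ZT}/3$. By (9), the regret is therefore always at least $\min\{\sqrt{ZT}/3,J/2\}$. Lemma 2 gives

$$R_T\ge c\sqrt{ZT}=c\min\{\Lambda^{1/4}\sqrt T,T^{2/3}\}.$$

Averaging over $\theta$ gives the same order for $BR_T$.

The choice $n_0=M$ was used only for the probability of the range of $\theta$. For $n_0=4$ and $\kappa_R=0$, that probability is at least $cT^{-1/3}$. This proves the fixed-prior claims in section 5.

**ORKG, correlated prior.** Take $n_0=T$, $M=\lfloor c_0T/2\rfloor$ and $Z=\min\{\sqrt\Lambda,\sqrt M\}$. Fix $\theta\in[0,T^{-1/2}]$, a range of constant probability.

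If $\rho_t<\infty$, the cheap arm has index at least $Y_t/n_t+\sqrt{\beta_t/n_t}$, which is positive when $Y_t>-\sqrt T$. If $\rho_t=\infty$, no safe arm is chosen, since its KG is zero. So $k_T\ge M$ whenever $\min_{k\le M}W_k>-\sqrt T$. By Kolmogorov's inequality, this condition fails with probability at most $M/T\le c_0/2$. Lemma 2 and (9) now give

$$BR_T\ge cZ\sqrt M\ge c\min\{\sqrt{\Lambda T},T\}.$$

**Any policy and any floor.** Replace the probe by a safe arm, so that the prior is diagonal, and take $n_0=T$. Then $n_t\le2T$ and $G_t=g(n_t^{-1/2},|\bar\theta_t|)$. Since $\mathbb E\bar\theta_t^2\le1/T$, we have $|\bar\theta_t|\le2/\sqrt T$ with probability at least $3/4$. Hence $\mathbb EG_t\ge c/\sqrt T$ and $BR_T\ge c\sqrt T$.

This covers the two correlated bounds when $\Lambda<16\ln(15T)$, within the allowed factor $\sqrt{\ln T}$. It also covers the independent bound when $\Lambda\le T$.

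**ORKG, independent prior, $\Lambda>T$.** Use the same diagonal model with $n_0=1$. If $\kappa_R=0$, a safe arm is never chosen. Otherwise $\rho_t\ge1/\kappa_R$, so by (7) a safe arm is chosen only if $Y_t<0$ and $f(z)\le\kappa_Rz$, where $z=z_t^{\rm cheap}\le2|Y_t|$. Since $f(z)/z\ge e^{-2z^2}/14$, this requires $|Y_t|\ge\sqrt\Lambda/4$.

Let $k^*=\lfloor\min\{T,\sqrt\Lambda\}/16\rfloor$ and $\theta\in[-2,-1]$. By Kolmogorov's inequality, $\max_{k\le k^*}|W_k|\le3k^*<\sqrt\Lambda/4$ with probability at least $1/2$. The first $k^*$ pulls are then all cheap, and each costs at least $1$. So $BR_T\ge c\min\{T,\sqrt\Lambda\}$. ∎

### A.5 Proof of Lemma 3

Condition on the start of the window and call it time $0$. Only the bound $\Sigma_0^{xx}\le1$ will be used.

Fix two arms $i,j$ and put $u=e_i-e_j$. The process $D_t=u^\top\bar\mu_t$ is a martingale with conditionally Gaussian increments. Let $s_t$ be the standard deviation of its increment under the chosen arm, and $S_t$ the largest such value over all arms. It suffices to bound the expected sum of

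$$q_t^{ij}=\frac{s_t^2}{S_t(s_t+|D_t|)}$$

by $C\sqrt m\ln^2(2m)$, because $q_t\le\sum_{i<j}q_t^{ij}$.

For $t\le t'\le m$, let $X$ have columns $e_{x_t},\dots,e_{x_{t'-1}}$. On every path, (1) gives

$$\Sigma_t-\Sigma_{t'}=\Sigma_tX(I+X^\top\Sigma_tX)^{-1}X^\top\Sigma_t=\Sigma_tXX^\top\Sigma_{t'}=\Sigma_{t'}XX^\top\Sigma_t.$$

Also $S_t\le\|\Sigma_tu\|_\infty\le\sqrt2S_t$. The first identity yields

$$\sum_{t\le r<t'}s_r^2=u^\top(\Sigma_t-\Sigma_{t'})u\le\|X^\top\Sigma_tu\|_2^2\le2mS_t^2.\tag{10}$$

The matrix $XX^\top$ is diagonal with trace at most $m$, and covariance entries are at most $1$ in absolute value. So the other two identities show that $\|\Sigma_tu\|_\infty$ and $\|\Sigma_{t'}u\|_\infty$ are within a factor $1+m$ of each other. Hence $S_0/(3m)\le S_t\le3mS_0$.

If $S_0=0$, there is nothing to prove. Otherwise cover this range by at most $C\ln(2m)$ fixed intervals $(\lambda/2,\lambda]$. Fix one, and let $\tau$ be the first $t<m$ with $S_t\le\lambda$, or $m$ if there is none. By (10), $\mathbb E(D_m-D_\tau)^2\le2m\lambda^2$. So (8) gives

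$$\mathbb E\sum_{\tau\le t<m}g(s_t,|D_t-a|)\le\lambda\sqrt m\qquad\text{for every }a.$$

Integrate against $da/|a|$ over $\lambda/(2m)\le|a|\le2m\lambda$. The right side becomes $4\lambda\sqrt m\ln(2m)$.

Consider a step with $S_t\in(\lambda/2,\lambda]$ and $q_t^{ij}\ge1/m$. It has $t\ge\tau$, $s_t\ge\lambda/(2m)$ and $s_t+|D_t|\le m\lambda$. The integration range therefore contains all $a$ on the same side of zero as $D_t$ with $|a|-|D_t|\in[s_t,2s_t]$. These values of $a$ contribute at least

$$\frac{f(2)\,s_t^2}{2(s_t+|D_t|)}\ge\frac{f(2)}4\lambda\,q_t^{ij}.$$

The expected sum of $q_t^{ij}$ over such steps is thus at most $C\sqrt m\ln(2m)$. Sum over the intervals, and add $1$ for the steps with $q_t^{ij}<1/m$. ∎

### A.6 Proof of Lemma 4

Drop the time index and let $x=x_t$. Choose $y$ maximizing $g(s^{x,y},d^y)$, and put $s=s^{x,y}>0$ and $z=d^y/s$. By (6), $\nu^x\le Ksf(z)$, and every arm $w$ satisfies

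$$g(S^w,d^w)\le\max_{x'}\nu^{x'}\le Ksf(z)/\gamma.\tag{11}$$

*(i)* Since $g(S^y,d^y)\ge S^yf(z)$, (11) gives $s/S^y\ge\gamma/K$. Hence $q_t\ge\gamma/(K(1+z))$. Since $s\le2\bar\sigma^x$, we also have $\kappa^x\le2Kf(z)\le Ke^{-z^2/2}$.

*(ii)* The hypotheses, (5) and (11) give $z\ge1$ and

$$g(S^w,d^w)\le\frac s{6m}f(z/2)\le\frac1{3m}f(z/2)\qquad\text{for all }w.$$

If $S^y\ge2s$, the left side at $w=y$ would be at least $2sf(z/2)$, a contradiction. Hence $q_t\ge1/(2(1+z))\ge1/(4z)$.

If $v^w>1/m$, then $S^w\ge v^w/3>1/(3m)$. The display then forces $d^w/S^w\ge z/2$, so $d^w\ge zv^w/6$. Therefore

$$g(\sqrt{v^w},d^w)\le\frac{v^w}{4d^w}\le\frac3{2z}\le6q_t.$$

If $v^w\le1/m$, then $g(\sqrt{v^w},d^w)\le m^{-1/2}$. Summing over $w$ in (6) completes the proof. ∎

### A.7 Proof of Lemma 5 and Upper Bounds in Theorems 1 and 2

Put $H=2+3\sqrt{\beta_T}$, so that $\ln(2Km)\le H^2\le C\ln(2KT/\delta)$.

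**Discarding rare steps.** We have $G_t+d_t^{x_t}\le2\mathbb E_t\max_x|\mu^x|$, so this quantity has second moment at most $8K$. This already gives $\mathbb E\sum_td_t^{x_t}\le Am$.

By Jensen's inequality, $\mathbb Ee^{\lambda(\bar\mu_t^x-\bar\mu_0^x)}\le e^{\lambda^2/2}$ for all real $\lambda$. So $\max_x|\bar\mu_t^x|>1+\sqrt{\beta_T}$ has probability at most $2Ke^{-\beta_T/2}\le T^{-2}$. By Cauchy–Schwarz, these steps contribute at most $\sqrt{8K}$ in total, and we discard them.

For the other steps we use the usual upper confidence decomposition [11, 15]. Let

$$u_t=\max_x\{\bar\mu_t^x+\sqrt{\beta_t}\,\bar\sigma_t^x\}-\bar\mu_t^{x_t}.$$

Then

$$d_t^{x_t}\le u_t\le H,\qquad G_t\le u_t+Kf(\sqrt{\beta_t})\le u_t+\pi_t,\qquad \sum_t\pi_t\le1.$$

When $\rho_t$ is finite, (3) gives $\rho_t\nu_t^{R,x}\ge\sqrt{\beta_t}\,\bar\sigma_t^x$, with equality if $\kappa_t^x\le\kappa_R$. In particular, $u_t\le\rho_t\nu_t^{R,x_t}$.

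**Steps with $\kappa_t^{x_t}\le\kappa_R$.** If $\kappa_R>0$, then $u_t\le\sqrt{\beta_T/(1+N_t^{x_t})}$. These terms sum to at most $2\sqrt{\beta_TKm}$. If $\kappa_R=0$, then $\rho_t=\infty$ and every KG value is zero. By (6), all $S_t^y$ vanish, hence all $v_t^y$ vanish and $G_t=0$. No further bound on $d_t^{x_t}$ is needed when $\kappa_R=0$, since $\Lambda=\infty$.

**Steps with $\kappa_t^{x_t}>\kappa_R$.** Take $\gamma$ and $z$ from Lemma 4. We claim that

$$u_t\le2H\gamma\le2HK(1+z)q_t.\tag{12}$$

The second inequality is Lemma 4(i). For the first, if $\rho_t=\infty$ then $\gamma=1$. Otherwise let $B=\rho_t\nu_t^{x_t}\ge u_t$. By (2), $\rho_t\nu_t^x\le B+H$ for all $x$. Hence $\gamma\ge B/(B+H)\ge u_t/(2H)$.

For $\kappa_R>0$, Lemma 4(i) gives $z^2\le2\ln(K/\kappa_R)$. So (12) yields

$$d_t^{x_t}\le CKH^2\sqrt\Lambda\,q_t.$$

For $G_t$ there are three possibilities:

- If $\gamma<1/m$, then $G_t\le2H/m+\pi_t$ by (12).
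- If $e^{3z^2/8}<6Km^2$, then $z\le CH$, and $G_t\le CKH^2q_t+\pi_t$ by (12).
- Otherwise Lemma 4(ii) gives $G_t\le K(6q_t+m^{-1/2})$.

Lemma 3 gives $\mathbb E\sum_tq_t\le CK^2H^4\sqrt m$. Both displayed bounds of Lemma 5 follow.

For a diagonal prior, (7) gives $\kappa_t^x\le f(z_t^x)$. So $\kappa_t^{x_t}>\kappa_R$ implies $d_t^{x_t}\le\sqrt{2\Lambda}/(1+N_t^{x_t})$. These terms sum to at most $K\sqrt{2\Lambda}\,(1+\ln m)$, which proves the last claim. ∎

**Theorem 1.** Apply Lemma 5 with $m=T$ and use (4). ∎

**Theorem 2.** Every epoch that starts before $T$ ends before $2T$, so apply Lemma 5 with $2T$ in place of $T$. The sequence $\mathbb EG_t$ is nonincreasing, because $\max_x\bar\mu_t^x$ is a submartingale. Each greedy step in epoch $j$ therefore costs at most $A/\sqrt{m_j}$. The whole epoch costs at most

$$A\Big(\sqrt{m_j}+\min\{m_j,\sqrt{\Lambda m_j}\}+\frac{2^j}{\sqrt{m_j}}\Big)\le4A\min\{2^{2j/3},\Lambda^{1/4}2^{j/2}\}.$$

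Summing over $2^j\le T$ gives the upper bound. ∎

### A.8 Proof of Theorem 3

Let arm $1$ be the best arm. All probabilities are now under the fixed $\mu$.

**Part (a).** We use Theorem 2 of Lai and Robbins [7]: for a consistent policy on unit-variance Gaussian arms, each suboptimal $x$ and each $\varepsilon>0$,

$$\mathbb P\big(N_T^x\ge(1-\varepsilon)\,2\ln T/\Delta_x^2\big)\to1.\tag{13}$$

So every suboptimal arm is pulled infinitely often, almost surely. The same holds for arm $1$, since $\mathbb E(T-N_T^1)=o(T)$. Thus $\bar\mu_t\to\mu$ almost surely. For each $x\ne1$, it follows that $d_t^x\to\Delta_x$, and (5) and (7) give

$$\ln\nu_t^x=-(1+o(1))(\Delta_xN_t^x)^2/2.$$

Let $y$ have gap $\Delta_{\min}$, and consider a large $t$ with $x_t=y$. If $\rho_t$ is finite, comparison with the leader gives $\rho_t\nu_t^y\ge d_t^y$, and comparison with $x$ gives $\rho_t\nu_t^x\le\rho_t\nu_t^y+d_t^x$. Hence

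$$\nu_t^x\le(1+d_t^x/d_t^y)\,\nu_t^y.$$

This also holds when $\rho_t=\infty$. The factor stays bounded, so $\Delta_xN_t^x\ge(1-o(1))\Delta_yN_t^y$ along these times.

Using the last pull of $y$ before $T$, we obtain $\liminf_T\Delta_xN_T^x/(\Delta_yN_T^y)\ge1$ almost surely. With (13) for $y$, this gives $\liminf_T\Delta_x\mathbb EN_T^x/\ln T\ge2/\Delta_{\min}$. Sum over $x\ne1$.

**Preparation for (b) and (c).** Fix $0<\eta<\min\{1,\Delta_{\min}/4\}$. From here on, $C$ may depend on $\eta$, $\mu$ and the prior.

Draw each arm's reward sequence in advance. Let $\epsilon_n^u$ be the error $\bar\mu^u-\mu^u$ when arm $u$ has precision $n\in n_0^u+\{0,1,\dots\}$. Then $n\epsilon_n^u$ is a constant plus a sum of $n-n_0^u$ independent standard normals.

Let $M_\eta$ be one plus the largest $n$ at which some $|\epsilon_n^u|>\eta$, with an empty maximum read as $0$. Gaussian tail bounds give $\mathbb EM_\eta<\infty$. An arm with precision at least $M_\eta$ has error at most $\eta$.

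Let $E_t$ be the event that $\epsilon_n^1<-\eta-\sqrt{2\ell_t/n}$ for some $n$. A Chernoff bound with parameter $\eta+\sqrt{2\ell_t/n}$ gives

$$\mathbb P(E_t)\le\sum_nC\exp\big(-\ell_t+C\sqrt{\ell_t}-n\eta^2/2\big).$$

By the choice of $\ell_t$, $\sum_t\mathbb P(E_t)<\infty$.

**Part (c).** By (7), $\kappa_t^x\le(n_t^x)^{-1/2}$. Each index is at least $\bar\mu_t^x+\sqrt{2\ell_t/n_t^x}$, with equality once $n_t^x\ge\kappa_R^{-2}$. Suppose a suboptimal $x$ with $n_t^x\ge\max\{M_\eta,\kappa_R^{-2}\}$ is pulled at time $t<T$. Comparison with arm $1$ shows that either $E_t$ occurs or $n_t^x\le2\ell_T/(\Delta_x-2\eta)^2$. So

$$\mathbb EN_T^x\le C+\kappa_R^{-2}+2\ell_T/(\Delta_x-2\eta)^2.$$

Divide by $\ln T$, and let $T\to\infty$ and then $\eta\to0$. The matching lower bound is (13).

**Part (b).** When $x$ is chosen with $\rho_t=\infty$, two facts hold.

- **(F1)** For every $y$, $(z_t^x)^2\le(z_t^y)^2+2\ln(n_t^y+1)$. If $n_t^x\ge n_t^y$, then $z_t^x\le z_t^y$. Both statements follow from $\nu_t^x\ge\nu_t^y$, (5) and (7).
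- **(F2)** If $y$ has the largest posterior mean among the arms other than $x$, then $n_t^y\ge n_t^x$. Indeed, the numerator of $z_t^y$ in (7) is at most that of $z_t^x$, so $n_t^y<n_t^x$ would imply $\nu_t^y>\nu_t^x$.

Fix $x\ne1$. At most $M_\eta$ of its pulls have $n_t^x<M_\eta$. We divide its other pulls before $T$ into three cases.

*Case 1: $\max_u\bar\mu_t^u\ge\mu^1-\eta$.* Here $d_t^x\ge\Delta_x-2\eta>0$, so $\rho_t=\infty$ and some arm $y$ is open. By (F2), the leader has precision at least $M_\eta$, so it must be arm $1$. Thus $y\ne1$, and either $n_t^y<M_\eta$ or $d_t^y\ge\Delta_{\min}-2\eta$. Since $y$ is open,

$$n_t^y+1\le\bar n:=M_\eta+1+\frac{2\ell_T}{(\Delta_{\min}-2\eta)^2},\qquad (z_t^y)^2\le2\ell_T\bar n.$$

Now (F1) gives $n_t^x(\Delta_x-2\eta)\le z_t^x\le\sqrt{(2\ell_T+2)\bar n}$. By Jensen's inequality, the expected number of these pulls is at most

$$\frac{(2+o(1))\ln T}{(\Delta_{\min}-2\eta)(\Delta_x-2\eta)}.$$

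*Case 2: $\max_u\bar\mu_t^u<\mu^1-\eta$ and $\rho_t=0$.* No arm is open, so $x$ is the unique leader. Since arm $1$ is not open, $E_t$ occurs. The expected number of these pulls is at most $C$.

*Case 3: $\max_u\bar\mu_t^u<\mu^1-\eta$ and $\rho_t=\infty$.* Here $n_t^1<M_\eta\le n_t^x$. The arm $y$ in (F2) has $n_t^y\ge n_t^x$, so $y\ne1$. Define

$$Z_1=\max\{(n+1)|\epsilon_n^1|:\ |\epsilon_n^1|>\eta\}.$$

This variable depends only on the rewards of arm $1$, and has a finite fourth moment. We have $z_t^x\le z_t^1\le Z_1$ by (F1), so $|\bar\mu_t^x-\bar\mu_t^y|\le Z_1/n_t^x$.

Fix $y\notin\{1,x\}$ and $k\in\{1,2,4,\dots\}$, and put $D_t=\bar\mu_t^x-\bar\mu_t^y$. Let $V_k$ count the pulls of $x$ before $T$ at which

$$k\le n_t^x<2k,\qquad n_t^y\ge k,\qquad |\bar\mu_t^x-\mu^x|\le1,\qquad |D_t|\le Z_1/k.$$

Each pull in Case 3 is counted for some $y$ and $k$.

Condition on the entire reward sequence of arm $1$. Let $\tau$ be the first time that $\min\{n_t^x,n_t^y\}\ge k$, capped at $T$. A pull of $u\in\{x,y\}$ at precision $n$ changes $D$ by a Gaussian increment with $|h_t|=|\epsilon_n^u|/(n+1)$ and $s_t=1/(n+1)$. Other pulls leave $D$ unchanged. The bracket in (8) is therefore at most $\mathbf 1\{\tau<T\}Q_k$, where

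$$Q_k=\sum_{u\in\{x,y\}}\Big(2\sup_{n\ge k}|\epsilon_n^u|+\sum_{n\ge k}\frac{|\epsilon_n^u|}n\Big).$$

We have $\|\epsilon_n^u\|_4\le Cn^{-1/2}$. Minkowski's inequality, with Doob's inequality on dyadic ranges for the supremum, gives $\|Q_k\|_4\le Ck^{-1/2}$.

Integrate (8) over $|a|\le(Z_1+2)/k$. Each pull counted by $V_k$ has $s_t\in[1/(3k),1/k]$ and $|D_t+h_t|\le(Z_1+1)/k$, so it contributes at least $c/k^2$. Now remove the conditioning. Hölder's inequality, the independence of $Z_1$ and $Q_k$, and Markov's inequality give

$$\mathbb EV_k\le Ck\,\mathbb E\big[(Z_1+2)Q_k\mathbf 1\{\tau<T\}\big]\le C\sqrt k\ \mathbb P(n_T^x\ge k)^{3/4}\le Ck^{-1/4}(\mathbb En_T^x)^{3/4}.$$

Summing over $y$ and dyadic $k$, Case 3 contributes at most $C(\mathbb En_T^x)^{3/4}\le\eta\,\mathbb EN_T^x+C$.

Combining the three cases,

$$(1-\eta)\,\mathbb EN_T^x\le C+\frac{(2+o(1))\ln T}{(\Delta_{\min}-2\eta)(\Delta_x-2\eta)}.$$

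Multiply by $\Delta_x/\ln T$ and sum over $x\ne1$. Letting $T\to\infty$ and then $\eta\to0$ gives $\limsup_TR_T(\mu)/\ln T\le2(K-1)/\Delta_{\min}$. Algorithm 2 is therefore consistent, and part (a) gives equality. ∎
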